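\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{ex}[thm]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Qb}{\overline{\mathbb{Q}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ch}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\Der}{Der}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\gr}{gr}

\title{A dichotomy for algebraic sparsity patterns in tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
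Brooksbank, Kassabov, and Wilson use linear systems, specified by
\emph{chisels}, to find bases in which a tensor is supported on a surface such
as $f(x)+g(y)+h(z)=0$. This article proves a converse. Fix an irreducible
variety $V\subseteq\C^\ell$, with $\ell\geq3$, that is defined over the
algebraic numbers and on which any two coordinates are algebraically
independent. We seek a decomposition of a complex tensor that is supported on
$V$ and whose largest summand is as small as possible. If $V$ is defined by
linear equations in rational functions of the separate coordinates, then a
chisel finds a decomposition that is optimal in all modes at once, in polynomial
time for rational input. For every other such $V$, some tensors have no
decomposition that is optimal in all modes, and the optimum is NP-hard to
approximate within any constant factor under randomized reductions.
\end{abstract}

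\maketitle

\section{Introduction}
\label{sec:intro}
The subject of this paper is the range of shapes that can be detected
efficiently in a tensor. A \emph{tensor} $\Gamma$ is here a multilinear form
$\langle\Gamma\mid u_1,\ldots,u_\ell\rangle$ on complex spaces
$U_1,\ldots,U_\ell$, its \emph{modes}, where $\ell\geq3$ and
$n_a=\dim U_a$ is finite.

Given $V\subseteq\C^\ell$, a \emph{$V$-pattern} of $\Gamma$ is a tuple
$D=(D_1,\ldots,D_\ell)$ of diagonalizable operators on the modes whose
eigenspaces $X_{a,x}=\ker(D_a-x)$ satisfy
\begin{align}
\label{eq:pattern}
(x_1,\ldots,x_\ell)\notin V \quad\implies\quad
\langle\Gamma\mid X_{1,x_1},\ldots,X_{\ell,x_\ell}\rangle=0.
\end{align}
Thus, if we write $\Gamma$ in eigenbases and plot each basis vector at its
eigenvalue, the nonzero entries form a point cloud on $V$. Scalar operators
collapse the whole cloud to one point of $V$, so a pattern is informative only
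to the extent that its eigenspaces are small. We measure this by the
\emph{grain}:
\begin{align*}
\gr_a(D)&=\max_x\dim X_{a,x}, &
\gr(D)&=\max_a\gr_a(D), &
\gr_V(\Gamma)&=\min_D\gr(D),
\end{align*}
where the minimum is over all $V$-patterns of $\Gamma$. A $V$-pattern is
\emph{finest} if it minimizes $\gr_a$ for every $a\in[\ell]=\{1,\ldots,\ell\}$
simultaneously.

\subsection*{Chisel shapes}
Brooksbank, Kassabov, and Wilson~\cite{BKW} treat the case in which $V$ is the
null space of a matrix $\ch$, called a \emph{chisel}. Condition
\eqref{eq:pattern} then becomes a linear system in $D$. By reparameterizing each
axis they also reach curved surfaces, such as the sphere. For the universal
chisel $\ch_{\rm uni}=[1,\ldots,1]$ they show that the resulting patterns are
essentially unique, and they show that this chisel subsumes all other chisels.
Their work leaves open whether some different method could detect other shapes
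with the same efficiency and uniqueness.

We call $V\subseteq\C^\ell$ a \emph{shape} if it is an irreducible closed
subvariety, defined over $\Qb$, on which any two coordinate functions are
algebraically independent. For instance, every irreducible polynomial over $\Qb$
that involves at least three variables defines a shape. Given a chisel $\ch$
over $\Qb$ and nonconstant rational functions $f_1,\ldots,f_\ell\in\Qb(x)$,
write $f(x)=(f_1(x_1),\ldots,f_\ell(x_\ell))$ and
\begin{align*}
V(\ch,f)=\{x\in\C^\ell : \text{no $x_a$ is a pole of $f_a$, and }\ch f(x)=0\}.
\end{align*}
A shape that is equal to some $V(\ch,f)$ is a \emph{chisel shape}.

\subsection*{The dichotomy}
Our main result says that, among shapes, the chisel shapes are exactly those for
which finest patterns always exist. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$,
they are also exactly those for which the grain can be computed, or even
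approximated within a constant factor, in polynomial time.

\begin{thm}
\label{thm:main}
Fix a shape $V\subseteq\C^\ell$, where $\ell\geq3$.
\begin{enumerate}
\item[(a)] If $V$ is a chisel shape, then every tensor has a finest
$V$-pattern. For rational tensors, a deterministic polynomial-time algorithm
computes its grains, along with operators whose eigenspaces, subdivided evenly,
are those of the pattern.
\item[(b)] If $V$ is not a chisel shape, then for every $\alpha\geq1$ there is a
tensor $\Gamma$ with $V$-patterns $D'$ and $D''$ such that
\[
\gr_V(\Gamma)>\alpha\cdot\max_a\,\min\{\gr_a(D'),\gr_a(D'')\}.
\]
In particular, $\Gamma$ has no finest $V$-pattern.
\item[(c)] If $V$ is not a chisel shape, then for every $\alpha\geq1$ the
following is NP-hard under randomized reductions: given an integer tensor
$\Gamma$ and an integer $g$, distinguish $\gr_V(\Gamma)\leq g$ from
$\gr_V(\Gamma)>\alpha g$.
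\end{enumerate}
\end{thm}

For a hypersurface, the equation shows which case applies.

\begin{coro}
\label{coro:hyper}
Let $p\in\Qb[x_1,\ldots,x_\ell]$ be irreducible and involve all $\ell\geq3$
variables. If, after renumbering the variables,
\begin{align}
\label{eq:form}
p=u(x_1)+v(x_1)\bigl(g_2(x_2)+\cdots+g_\ell(x_\ell)\bigr)
\end{align}
for univariate polynomials $u,v,g_a$ over $\Qb$, then the conclusion of
Theorem~\ref{thm:main}(a) holds for $V=\{p=0\}$. Otherwise the conclusions of
(b) and (c) hold.
\end{coro}

Thus the sphere and the saddle $z=x^2-y^2$ are tractable. The same saddle turned
through $45$ degrees, $z=2xy$, is hard, and so are $z=(x+y)^2$ and
$xy+yz+zx=0$.

\subsection*{Related work}
Operators constrained by an arbitrary polynomial ideal are the subject of the
spectral theory of First, Maglione, and Wilson~\cite{FMW}, who ask when such
operators form algebras or groups. Tensors with a pattern of grain $1$ for the
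universal chisel are Strassen's \emph{tight} tensors; see~\cite{CGLVW}.
Vannieuwenhoven~\cite{Van} applies that chisel to Grassmann decompositions.
Part (a) of Theorem~\ref{thm:main} is a modest completion of the Lie-theoretic
argument in \cite[Section~9]{BKW}. The main contribution is the converse, parts
(b) and (c).

Many individual tensor problems are known to be NP-hard~\cite{HL}, including an
analogue of graph coloring~\cite{BCGQS}. Theorem~\ref{thm:main} is closer in form
to the dichotomies for constraint satisfaction, such as~\cite{BM}, although its
domain is infinite and its solutions involve a change of bases. It also recalls
the theorems of Elekes and R\'onyai~\cite{ER} and of Elekes and
Szab\'o~\cite{ES}, which single out the surfaces that come from one-dimensional
groups. The tractable class is strictly smaller than theirs, as the three hard
examples above show, and we do not use their theorems.

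\subsection*{Scope}
The results concern exact patterns, complex eigenvalues, and worst-case inputs.
We make no claim about reducible varieties, or about varieties on which two
coordinates are dependent, such as curves.

\subsection*{Outline of paper}
Section~\ref{sec:chiseling} proves Theorem~\ref{thm:main}(a).
Section~\ref{sec:networks} introduces a combinatorial model of patterns and
shows how to realize it by tensors (Theorem~\ref{thm:transfer}).
Section~\ref{sec:gadgets} contains the geometric step. A shape that is not a
product either defines arbitrarily large finite sets, or is the closure of some
$V(\ch,f)$ (Theorem~\ref{thm:linear}).

In Section~\ref{sec:crowded} we use large finite sets to encode colorings, and
we use the extra points of a closure to encode hitting sets.
Section~\ref{sec:hardness} assembles the proofs of parts (b) and (c).

\section{Chiseling}
\label{sec:chiseling}
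Let $\ch$ be a chisel with null space $L$. A tuple $E$ of operators is a
\emph{$\ch$-derivation} of $\Gamma$ if
\[
\sum_{a=1}^{\ell} c_a\langle\Gamma\mid u_1,\ldots,E_au_a,\ldots,u_\ell\rangle=0
\]
for every row $c$ of $\ch$ and all $u_1,\ldots,u_\ell$. These tuples form a space
$\Der(\ch,\Gamma)$. Evaluating on eigenvectors shows that its diagonalizable
elements are precisely the $L$-patterns \cite[Section~5]{BKW}. A mode is
\emph{engaged} if its column of $\ch$ is nonzero. We allow arbitrary operators
on the other modes.

\subsection{Finest derivations}
The space $\mathfrak g=\Der(\ch_{\rm uni},\Gamma)$ is the Lie algebra of the
stabilizer $\Aut(\Gamma)\leq\prod_a\mathrm{GL}(U_a)$. We use standard facts about
Lie algebras of complex algebraic groups~\cite{Borel,TY}. On a Cartan subalgebra
of $\mathfrak g$, taking semisimple parts is a linear map, and its image
$\mathfrak t$ is the Lie algebra of a maximal torus. Every commuting set of
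diagonalizable elements of $\mathfrak g$ is conjugate under $\Aut(\Gamma)$ to a
subset of $\mathfrak t$.

\begin{algorithm}
\caption{(a finest derivation)}
\label{algo:finest}
\begin{algorithmic}[1]
\Require a tensor $\Gamma$ and a chisel $\ch$ with null space $L$.
\Ensure a finest $L$-pattern of $\Gamma$.
\State Compute $\mathfrak g$ and a Cartan subalgebra of $\mathfrak g$.
\State Let $\mathfrak t$ be the span of the semisimple parts of a basis of that
subalgebra.
\State Compute the space $\mathfrak s$ of tuples $E$ that vanish on the unengaged
modes and satisfy $(c_1E_1,\ldots,c_\ell E_\ell)\in\mathfrak t$ for every row
$c$ of $\ch$.
\State Choose $E^*\in\mathfrak s$ with the largest total number of eigenspaces.
\State On each unengaged mode, replace $E^*_a$ by $\mathrm{diag}(1,\ldots,n_a)$.
\State \textbf{return} $E^*$.
\end{algorithmic}
\end{algorithm}

\begin{prop}
\label{prop:finest}
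Algorithm~\ref{algo:finest} is correct. For a fixed chisel over $\Qb$ and
rational $\Gamma$, it runs in deterministic polynomial time.
\end{prop}

\begin{proof}
On an engaged mode, the components of elements of $\mathfrak s$ lie in the
projection of $\mathfrak t$. Hence $\mathfrak s$ consists of commuting
diagonalizable $\ch$-derivations, and on engaged modes the eigenspaces of $E^*$
are the common eigenspaces of $\mathfrak s$.

Let $E$ be any $L$-pattern. The tuples $(c_aE_a)_a$, one for each row $c$, are
commuting diagonalizable elements of $\mathfrak g$. After conjugating them into
$\mathfrak t$, we find that $E$ agrees on the engaged modes with an element of
$\mathfrak s$. Its eigenspaces there are sums of eigenspaces of $E^*$, so
$\gr_a(E^*)\leq\gr_a(E)$ for all $a$.

Cartan subalgebras and semisimple parts over $\Q$ can be computed in polynomial
time~\cite{GIR,BBCIL}, and Line~3 is linear algebra over a fixed number field.
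For Line~4, take a basis $B_0,\ldots,B_{s-1}$ of $\mathfrak s$. Two distinct
linear functionals agree on $\sum_i\theta^iB_i$ for fewer than $s$ values of
$\theta$, so it suffices to try $\theta=0,1,\ldots,s\sum_an_a^2$. Squarefree
factorization of characteristic polynomials gives the number and the dimensions
of the eigenspaces.
\end{proof}

\subsection{Reparameterizing the axes}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $V=V(\ch,f)$, and let $E^*$ be the output of Algorithm~\ref{algo:finest}.
Given a $V$-pattern $D$, let $E_a$ act on $X_{a,x}$ as the scalar $f_a(x)$. If
$x$ is a pole, use instead a scalar that is not used elsewhere. By
\eqref{eq:pattern}, $E$ is an $L$-pattern. Each eigenspace of $E_a$ is a sum of
at most $\deg f_a$ eigenspaces of $D_a$, so
\begin{align}
\label{eq:optimum}
\gr_a(D)\geq\left\lceil\gr_a(E^*)/\deg f_a\right\rceil
\qquad\text{for all } a\in[\ell].
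\end{align}

No coordinate vanishes identically on $L$, since none is constant on $V$. Hence,
for a general $\delta\in L$, every eigenvalue of every $E^*_a+\delta_a$ has
$\deg f_a$ distinct preimages in $\C$ under $f_a$. The shifted tuple is still an
$L$-pattern. Split each of its eigenspaces in mode $a$ as evenly as possible into
$\deg f_a$ summands, and use those preimages as eigenvalues. The result is a
$V$-pattern that attains \eqref{eq:optimum} in every mode.
\end{proof}

\section{Networks}
\label{sec:networks}
Our lower bounds are first proved for a combinatorial problem in which no change
of bases is allowed.

\begin{defn}
A \emph{network} $H$ consists of disjoint finite vertex sets
$H_1,\ldots,H_\ell$, a nonempty set of \emph{edges} in
$H_1\times\cdots\times H_\ell$, and a positive integer weight $w(u)$ for each
vertex $u$. A \emph{placement} assigns a number $\phi(u)\in\C$ to each vertex so
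that every edge is sent to a point of $V$. Its \emph{load} in mode $a$ is the
largest total weight of vertices of $H_a$ that share a value.

A \emph{random placement} is a family of independent, finitely supported random
variables $\phi(u)$ that form a placement with probability at least $0.99$. Its
\emph{mean load} is
\[
\max_{a\in[\ell],\ x\in\C}\ \sum_{u\in H_a}w(u)\Pr[\phi(u)=x].
\]
The network is \emph{$\Lambda$-crowded} if every random placement has mean load
greater than $\Lambda$.
\end{defn}

\subsection{Patterns reveal placements}
We turn a network into a tensor by replacing each edge with a large random block.
A change of bases has quadratically many parameters, whereas a block has at least
cubically many entries. This is why changing bases gives little advantage.

\begin{thm}
\label{thm:transfer}
Let $H$ have $\eta$ edges and total weight $w(H)$, and put $N=100\,\eta\,w(H)^2$.
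In time polynomial in $N$ one can sample an integer tensor $\Gamma$ with the
following properties.
\begin{enumerate}
\item[(a)] Every placement yields a $V$-pattern of $\Gamma$ whose grain in each
mode is $N$ times the load in that mode.
\item[(b)] With probability at least $3/4$, every $V$-pattern $D$ of $\Gamma$
yields a random placement of mean load $\gr(D)/N$. In that event,
$\gr_V(\Gamma)>\Lambda N$ whenever $H$ is $\Lambda$-crowded.
\end{enumerate}
\end{thm}

\begin{proof}
Put $U_a=\bigoplus_{u\in H_a}\C^{Nw(u)}$ and $s=1+\sum_an_a^2$. Let $T$ be the
space of arrays that vanish outside the blocks indexed by edges. Choose the free
entries of $\Gamma\in T$ independently and uniformly from $[M]$, where
$M=2^{n_1\cdots n_\ell+\ell s+2}$. For (a), let $D_a$ act on the summand of $u$
as the scalar $\phi(u)$.

For a tuple $X=(X_1,\ldots,X_\ell)\in\C^{s-1}$ of square matrices and an index
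$i\in\prod_a[n_a]$, let $\Gamma^X_i$ be the value of $\Gamma$ on columns
$i_1,\ldots,i_\ell$ of $X_1,\ldots,X_\ell$. For fixed $X$ this is a linear form
on $T$. Given a set $Z$ of $s$ indices, let $Y_Z$ consist of the pairs
$(\Gamma,X)$ for which the $s$ forms indexed by $Z$ are linearly independent and
vanish at $\Gamma$. Then
\[
\dim Y_Z\leq(s-1)+(\dim T-s)<\dim T.
\]
Moreover, $Y_Z$ is open in the zero set of $s$ polynomials of degree $\ell+1$. By
B\'ezout's inequality and the degree bound for projections~\cite{Heintz}, the
image of $Y_Z$ in $T$ lies in a hypersurface of degree at most
$(\ell+1)^s\leq2^{\ell s}$. There are at most $2^{n_1\cdots n_\ell}$ sets $Z$. By
the Schwartz--Zippel lemma, $\Gamma$ avoids all of these hypersurfaces with
probability at least $3/4$. Assume that it does.

Let $D$ be a $V$-pattern, and let the columns of $X_a$ be an eigenbasis of $D_a$.
Group the rows of $X_a$ by vertices. By the Laplace expansion of
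$\det X_a\neq0$, the columns can be partitioned into sets $I_u$ of size $Nw(u)$,
for $u\in H_a$, such that every submatrix $X_a[u,I_u]$ is invertible.

Fix an edge $(u_1,\ldots,u_\ell)$. On its block of $T$, the forms indexed by
$\prod_aI_{u_a}$ have the invertible matrix $\bigotimes_aX_a[u_a,I_{u_a}]$. They
are therefore linearly independent, so fewer than $s$ of them vanish at $\Gamma$.
The proportion that vanish is at most
\[
(s-1)/N^\ell\leq N^2w(H)^2/N^3=1/(100\eta).
\]
Independently for each $u$, let $\phi(u)$ be the eigenvalue of a uniformly random
column in $I_u$. By \eqref{eq:pattern}, each edge lands outside $V$ with
probability at most $1/(100\eta)$, so $\phi$ is a random placement. Finally,
$\sum_{u\in H_a}w(u)\Pr[\phi(u)=x]=\dim X_{a,x}/N$.
\end{proof}

\subsection{Probes reveal crowding}
Suppose that some vertices have been designated as \emph{probes}. An outcome of a
random placement is \emph{steady} if it is a placement, and remains one with
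probability at least $1/2$ when the probes are resampled.

\begin{lem}
\label{lem:steady}
An outcome is steady with probability at least $0.97$. Suppose that, for some
steady outcome, there are $k$ probes of weight $w$ in one mode and a set of at
most $d$ numbers with the following property: every placement that agrees with
the outcome off the probes sends these $k$ probes into that set. Then the mean
load is at least $kw/(2d)$.
\end{lem}

\begin{proof}
The probability of failure, conditioned on the values off the probes, has mean at
most $0.01$. It therefore exceeds $1/2$ with probability at most $0.02$, which
gives the first claim. For the second, resampling follows the original
distribution, so each of the $k$ probes lies in the given set with probability at
least $1/2$. Now average over the set.
\end{proof}

\section{Gadgets}
\label{sec:gadgets}
In this section we study the finite sets that a shape can define. A tuple of
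complex numbers is \emph{generic} if its entries are algebraically independent
over $\Qb$. The group $\Aut(\C/\Qb)$ preserves $V$ and is transitive on generic
tuples of each length. We also use that every countable subfield $\F$ of $\C$ is
the fixed field of $\Aut(\C/\F)$.

\subsection{Circuits}
A set of modes is \emph{independent} if its coordinate functions are
algebraically independent on $V$. A maximal independent set is a \emph{basis},
and a minimal dependent set is a \emph{circuit}. Every circuit $A$ of a shape has
at least three modes. The relations among its coordinates are generated by one
irreducible polynomial $p_A$ over $\Qb$, which involves all of them.

\begin{lem}
\label{lem:extend}
Generic values on an independent set extend to a point of $V$ whose coordinates
are all transcendental. If $A$ is a circuit, $b\in A$, and
$x_{A\setminus b}$ is generic, then $(x_{A\setminus b},x_b)$ extends to a point
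of $V$ exactly when it is a zero of $p_A$. In that case each of its coordinates
is algebraic over the others.
\end{lem}

\begin{proof}
Generic values on an independent set define an embedding into $\C$ of the
subfield of $\Qb(V)$ generated by those coordinates. So does a zero of $p_A$ of
transcendence degree $|A|-1$. Extend the embedding to $\Qb(V)$.
\end{proof}

Call $V$ \emph{connected} if any two modes lie in a common circuit. In general,
being equal or lying in a common circuit is an equivalence relation, and the rank
of the matroid of modes is the sum of the ranks of the classes
\cite[Chapter~4]{Oxley}. Comparing dimensions, we see that $V$ is the product of
the closures of its projections to the classes. Each factor is either $\C$ or a
connected shape. \emph{In this section and the next, $V$ is connected.}

\begin{defn}
A \emph{gadget} $\cG$ is an unweighted network with distinct marked vertices:
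some \emph{parameters} and one \emph{output}. Let $\cG(c)$ be the set of values
of the output in placements whose parameters have the values $c$. The
\emph{degree} of $\cG$ is $|\cG(c)|$ for generic $c$. The shape $V$ is
\emph{bounded} if the finite degrees of its gadgets are bounded.
\end{defn}

By Chevalley's theorem, each $\cG(c)$ is finite or cofinite. If $\cG$ has finite
degree $m$, then $\{c:|\cG(c)|>m\}$ is constructible and contains no generic
tuple. Hence there is a nonzero polynomial $\rho$ such that
\begin{align}
\label{eq:rho}
\rho(c)\neq0\quad\implies\quad|\cG(c)|\leq m.
\end{align}

\begin{ex}
Take the edges $(x,c_1,u)$, $(c_2,y,u)$, and $(x,y,c_3)$, with output $x$. On the
surface $x_3=x_1x_2$ they force $c_1x^2=c_2c_3$, so the degree is $2$. On the
plane $x_3=x_1+x_2$ the same gadget has degree $1$.
\end{ex}

\subsection{Chains produce coordinates}
Let $a$ and $b$ be distinct modes of a circuit $A$. A \emph{link} from $a$ to $b$
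is a single edge with an \emph{input} in mode $a$, an output in mode $b$, and
parameters in the modes of $A\setminus\{a,b\}$. A \emph{chain} is a nonempty
sequence of links, with each output identified with the next input. Different
links may share parameters. We write $\pi\pi'$ for $\pi$ followed by $\pi'$, and
$\bar\pi$ for $\pi$ read backwards.

A chain $\pi$ becomes a gadget when its input is counted as a further parameter.
Let $\pi(x,c)$ be its set of outputs on input $x$. If $(x,c)$ is generic, then
Lemma~\ref{lem:extend}, applied link by link, shows that $\pi(x,c)$ is finite and
nonempty and that $(x',c)$ is generic for every $x'\in\pi(x,c)$.

The next lemma replaces algebraic dependence by rational dependence. It is an
elementary relative of a step in the group configuration theorem of model theory
\cite[Chapter~5]{Pillay}.

\begin{lem}
\label{lem:coordinates}
If $V$ is bounded, then there are nonconstant $f_a\in\Qb(x)$ such that the
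functions $t_a=f_a(x_a)$ on $V$ satisfy $t_b\in\Qb(t_a:a\in A\setminus b)$ for
every circuit $A$ and every $b\in A$.
\end{lem}

\begin{proof}
Call a chain $\pi$ from $a$ to $a$ \emph{reflexive} if $x\in\pi(x,c)$ for generic
$(x,c)$. An example is $\lambda\bar\lambda$, for a link $\lambda$, with the same
parameters in both halves. Since $V$ is bounded, there is a reflexive chain
$\epsilon_a$ of largest degree.

Let $\pi$ be reflexive at $a$ and let $(x,c,c')$ be generic. The chain
$\epsilon_a\pi$ is reflexive, and its outputs include both $\epsilon_a(x,c)$ and
$\pi(x,c')$. By maximality, $\pi(x,c')\subseteq\epsilon_a(x,c)$. Taking
$\pi=\epsilon_a$, and comparing two choices of $c$ with a third that is generic
over both, we see that $[x]_a:=\epsilon_a(x,c)$ is the same for all $c$ with
$(x,c)$ generic. This set contains $\pi(x,c')$ whenever $\pi$ is reflexive and
$(x,c')$ is generic. If $x'\in[x]_a$, the chain $\epsilon_a\epsilon_a$ gives
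$[x']_a\subseteq[x]_a$, and counting gives equality. So the sets $[x]_a$
partition the transcendental numbers.

The set $[x]_a$ is invariant under $\Aut(\C/\Qb(x))$. Its elementary symmetric
functions are therefore rational functions of $x$, the same ones for every
transcendental $x$. They are not all constant, since $x\in[x]_a$. By L\"uroth's
theorem they generate a field $\Qb(f_a)$. For transcendental $x$ and $x'$ we
obtain
\[
f_a(x)=f_a(x')\iff x'\in[x]_a .
\]

Now let $\lambda$ be a link from $a$ to $b$, let $(x,c)$ be generic, and suppose
that $f_a(x')=f_a(x)$. Take $z\in\lambda(x,c)$ and $z'\in\lambda(x',c)$. Form the
chain $\bar\lambda\epsilon_a\lambda$, with parameters $c$ at both ends and new
parameters in the middle. On input $z$ it has both $z$ and $z'$ as outputs. It is
thus reflexive, and $f_b(z')=f_b(z)$.

Consider a zero of $p_A$ with $x_{A\setminus b}$ generic. We have shown that
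$f_b(x_b)$ does not depend on the choice of the root $x_b$, and does not change
when one $x_a$ moves within its fiber of $f_a$. Moving one coordinate at a time,
we see that $f_b(x_b)$ is fixed by every automorphism of $\C$ over
$\Qb(f_a(x_a):a\in A\setminus b)$. It therefore lies in that field.
\end{proof}

For the rest of the section, $V$ is bounded and the $f_a$ are as in
Lemma~\ref{lem:coordinates}. We are free to compose each $f_a$ with a M\"obius
transformation over $\Qb$.

If $a,b\in A$, then $t_a$ and $t_b$ are rational functions of each other over the
remaining $t_j$ of the circuit. Hence $t_b$ is a M\"obius function of $t_a$. A
\emph{path} is a chain in which no parameter is shared; when we concatenate
paths, each receives its own parameters. A path $\pi$ from $a$ to $b$ induces a
M\"obius transformation $g_{\pi,c}$, depending rationally on $c$, with
\[
f_b(y)=g_{\pi,c}(f_a(x))\qquad\text{for generic $(x,c)$ and all }y\in\pi(x,c).
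\]
The last link has at least one parameter. By Lemma~\ref{lem:extend}, the tuple
$(x,c)$ remains generic if that parameter is replaced by $y$. In particular,
$g_{\pi,c}$ is not constant in $c$.

\subsection{Forks have degree at most one}
Let $a,b,e$ be distinct modes of a circuit $A$, and let $\pi$ be a path from $a$
to $b$. The corresponding \emph{fork} consists of $\pi$ and one more edge. That
edge passes through the input and the output of $\pi$, has new parameters $c'$ in
the modes of $A\setminus\{a,b,e\}$, and has the output of the fork in mode $e$.

Write $t_e=F_{c'}(t_a,t_b)$. For generic $(x,c,c')$ and $y\in\pi(x,c)$, the tuple
$(x,y,c')$ is generic. So the fork has outputs on input $x$, and each output $z$
satisfies
\begin{align}
\label{eq:fork}
f_e(z)=\psi(f_a(x)),\qquad\text{where}\quad\psi(t)=F_{c'}(t,g_{\pi,c}(t)).
\end{align}

\begin{lem}
\label{lem:fork}
For every fork and generic $(c,c')$, the rational function $\psi$ has degree at
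most $1$.
\end{lem}

\begin{proof}
Suppose that $\deg\psi\geq2$. Follow the fork by a link from $e$ to $a$, and join
$n$ copies of the result end to end, with disjoint parameters. Give all
parameters generic values, and let $\F$ be the field they generate over $\Qb$. By
\eqref{eq:fork} there is $\Psi\in\F(t)$, of degree at least $2^n$, such that
every input $x$ that is transcendental over $\F$ has an output, and all of its
outputs $y$ satisfy $f_a(y)=\Psi(f_a(x))$.

Fix such a pair $x,y$, and note that $y$ is transcendental over $\F$. Now regard
the last vertex as a parameter with value $y$, and the first vertex as the
output. The output set has only finitely many members that are transcendental
over $\F$. It is not cofinite, so it is finite. It contains every conjugate of
$x$ over $\F(y)$, and the number of these is
\[
[\F(x,y):\F(y)]\geq\frac{[\F(x):\F(f_a(y))]}{[\F(y):\F(f_a(y))]}
=\deg\Psi\geq2^n.
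\]
As $n$ is arbitrary, this contradicts the boundedness of $V$.
\end{proof}

\subsection{Bounded shapes are linear}

\begin{thm}
\label{thm:linear}
A bounded connected shape $V$ is the closure of some $V(\ch,f)$, where the null
space of $\ch$ has the same dimension as $V$.
\end{thm}

\begin{proof}
We first locate the points that will play the role of infinity. For a path $\pi$,
let $S(\pi)$ be the set of $\xi\in\PP^1(\C)$ for which $g_{\pi,c}(\xi)$ is
independent of $c$. Since $g_{\pi,c}$ is not constant, $|S(\pi)|\leq2$. Fixing
the parameters of $\pi'$ shows that $S(\pi\pi')\subseteq S(\pi)$.

We claim that $S(\pi)$ is nonempty. Let $\pi$ start at $a$, and choose distinct
modes $a,b,e$ in a circuit. After prolonging $\pi$ we may assume that it ends at
$b$, and form the fork. The function $F_{c'}$ is M\"obius in each variable, so it
is a quotient of coprime forms of bidegree $(1,1)$ on $\PP^1\times\PP^1$. These
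forms have finitely many common zeros, all algebraic over $\Qb(c')$. On the graph
of $g_{\pi,c}$ they restrict to two binary quadratic forms with quotient $\psi$.
By Lemma~\ref{lem:fork} the restrictions have a common zero. Thus
$g_{\pi,c}(\xi)=\zeta$ for some $\xi,\zeta$ algebraic over $\Qb(c')$. As $c$ is
generic over that field, the equation holds identically in $c$. This proves the
claim.

If $\pi_1$ and $\pi_2$ start at $a$, then
$S(\pi_1\bar\pi_1\pi_2)\subseteq S(\pi_1)\cap S(\pi_2)$, because
$\pi_1\bar\pi_1$ fixes each point of $S(\pi_1)$. Hence the intersection $S_a$ of
the sets $S(\pi)$, over all paths starting at $a$, has one or two points. It is
invariant under $\Aut(\C/\Qb)$, so its points are algebraic. A link from $a$ to
$b$ maps $S_a$ injectively into $S_b$. Since $V$ is connected, all $S_a$ have the
same size. By adjusting the $f_a$, we may assume that they all equal
$\{0,\infty\}$ or that they all equal $\{\infty\}$.

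Suppose that they equal $\{0,\infty\}$. On a circuit $A$, the function $t_e$ then
depends on each other variable $t_a$ as a multiple of $t_a^{\pm1}$, so it is a
monomial. After inverting some of the $f_a$, the relation on $A$ says that
$\prod_{a\in A}t_a$ is a nonzero constant. The path from $a$ to $e$ to $b$ within
$A$ induces $t\mapsto\kappa t$, and its fork has $\psi(t)=\kappa'/t^2$, with
$\kappa,\kappa'\neq0$. This contradicts Lemma~\ref{lem:fork}.

So $S_a=\{\infty\}$ for all $a$, and every link induces an invertible affine map.
On a circuit $A$, the function $t_e$ is thus affine in each other variable
separately. If $\partial^2t_e/\partial t_a\partial t_b\neq0$ for distinct
$a,b\in A\setminus e$, then the fork on a single link from $a$ to $b$ has
$\deg\psi=2$. Hence all second derivatives vanish, and $t_e$ is an affine
function of the other variables of $A$.

Fix a basis, of size $r=\dim V$. Every other mode forms a circuit with part of
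this basis. After adding constants to the $f_a$, it follows that $f$ maps a dense
subset of $V$ onto a dense subset of an $r$-dimensional linear space $L$ over
$\Qb$. Let $\ch$ have null space $L$. Then $V$ lies in the closure of $V(\ch,f)$,
and it remains to show that $V(\ch,f)$ is irreducible of dimension $r$.

Let $\Sigma_a\subset\C$ be the finite set of values that have fewer than
$\deg f_a$ preimages in $\C$. Over $\C\setminus\Sigma_a$, the map $f_a$ is a
connected covering. Put $L'=\{t\in L:t_a\notin\Sigma_a\text{ for all }a\}$. The
set $V(\ch,f)$ is cut out by $\ell-r$ equations and has finite fibers over $L$.
So each of its components has dimension $r$ and meets $f^{-1}(L')$. As
$f^{-1}(L')$ is a covering of $L'$, it is smooth, and it suffices to show that
this covering is connected.

No two coordinates are proportional on $L$. On a general line in $L$, therefore,
each $t_a$ is an affine parameter, and the punctures $t_a\in\Sigma_a$ belonging
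to different modes are distinct. Loops around the punctures of mode $a$ generate
a group that is transitive on factor $a$ of the fiber $\prod_jf_j^{-1}(t_j)$ and
trivial on the other factors. The monodromy is thus transitive, as required.
\end{proof}

\section{Crowded networks}
\label{sec:crowded}
By Theorem~\ref{thm:linear}, a connected shape can fail to be a chisel shape in
only two ways. It may be unbounded, or it may be the closure of a set $V(\ch,f)$
that is not closed. We give one construction for each. In both, the vertices not
assigned a weight are \emph{light}: they have weight $1$, and $h$ denotes their
number. Light vertices add at most $h$ to any load.

\subsection{Finite sets encode colorings}
We use the outputs of a gadget as colors, and arrange that a monochromatic set
overloads some value. The idea of having one load constraint for each clique
comes from the work of Chekuri and Khanna on vector scheduling~\cite{CK}. Here we
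must also prevent a placement from choosing degenerate parameters.

Let $d$ bound the degrees of all the $p_A$. Fix distinct modes $a,b$ of a circuit
$A$, and write $p_A(x,y,z)$, where $x=x_a$, $z=x_b$, and $y$ is the nonempty
tuple of remaining variables. We need two auxiliary nonzero polynomials over
$\Qb$.
\begin{enumerate}
\item[(i)] There is $\rho_b(y)$ such that, if $\rho_b(y)\neq0$, then
$p_A(x,y,\cdot)$ has at most $d$ roots for \emph{every} $x\in\C$. Indeed, the
coefficients of $p_A$ with respect to $z$ have no common factor. Their common
zeros have codimension at least $2$, and so do not project densely to $y$.
\item[(ii)] There is $q_b(x,y)$ such that, if $q_b(x,y)\neq0$, then $(x,y)$
extends to a point of $V$ at which $\partial p_A/\partial x_j\neq0$ for all
$j\in A$. Indeed, such points form a dense open subset of $V$, whose projection
to $(x,y)$ is dense and constructible.
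\end{enumerate}
Call $x$ \emph{exceptional} if $q_b(x,\cdot)$ is the zero polynomial for some
choice of $A,a,b$. The number $\beta$ of exceptional values is finite. Note that
$d$ and $\beta$ are fixed before any gadget is chosen.

\begin{prop}
\label{prop:color}
Fix integers $K\geq1$ and $k>2dK$, and a gadget $\cG$ of finite degree $m>\beta$.
There are distinct modes $b_1,b_2$ and a polynomial-time construction with the
following properties. It takes a nonempty finite set $W$ and two families
$\cQ_1,\cQ_2$ of $k$-subsets of $W$, and returns a network $H$ with $h$ light
vertices.
\begin{enumerate}
\item[(a)] Every coloring of $W$ with $m-\beta$ colors yields a placement whose
load is at most $(d+2)h$ in every mode, except possibly in mode $b_i$ when some
member of $\cQ_i$ has a repeated color.
\item[(b)] If every coloring of $W$ with $m$ colors makes some member of $\cQ_1$
or $\cQ_2$ monochromatic, then $H$ is $Kh$-crowded.
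\end{enumerate}
\end{prop}

\begin{proof}
Let the output of $\cG$ be in mode $a$, and choose distinct modes $a,b_1,b_2$ in
a circuit $A$. With $\rho$ as in \eqref{eq:rho}, fix an integer
$R>10K\max\{\deg\rho,\deg\rho_{b_1},\deg\rho_{b_2}\}$. A \emph{pool} is a set of
$R$ new vertices of weight $h$ in one mode. A \emph{selection} from a list of
pools consists of one vertex from each. Build $H$ as follows.
\begin{enumerate}
\item Take a pool for each parameter of $\cG$, in the mode of that parameter. For
each selection $\sigma$ and each $v\in W$, attach a copy of $\cG$ whose
parameters are $\sigma$ and whose other vertices are new. Call its output
$x_{\sigma v}$.
\item For each $\sigma$, each $i\in\{1,2\}$, and each $Q\in\cQ_i$, take a pool in
every mode of $A\setminus\{a,b_i\}$. For each selection $\tau$ from these pools
and each $v\in Q$, add an edge through $x_{\sigma v}$, $\tau$, and a new probe
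$z_{\tau v}$ of weight $h$ in mode $b_i$. Complete the edge with new vertices.
\end{enumerate}
Observe that $\tau$ determines $\sigma$, $i$, and $Q$.

For (a), give all pool vertices jointly generic values. Each set
$\cG(\phi(\sigma))$ has $m$ elements, all algebraic over $\Qb(\phi(\sigma))$.
Identify the colors with $m-\beta$ of its nonexceptional elements, and place each
copy of $\cG$ so that $\phi(x_{\sigma v})$ is the color of $v$. Place the edges of
step (2) using (ii).

The derivatives in (ii) are nonzero, so $\phi(z_{\tau v})$ is algebraic over
$\Qb(\phi(\sigma),\phi(\tau))$. For the same reason, each entry of $\phi(\tau)$ is
algebraic over the field generated by $\phi(z_{\tau v})$, $\phi(\sigma)$, and the
other entries. If $\tau'\neq\tau$, then some vertex of $\tau$ is not in $\tau'$.
An equality $\phi(z_{\tau v})=\phi(z_{\tau'v'})$ would make the value of that
vertex algebraic over the other pool values, which is impossible. For a fixed
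$\tau$ and a fixed probe value $z$, the polynomial $p_A(\cdot,\phi(\tau),z)$ is
nonzero, so at most $d$ colors give rise to $z$. Hence, if no member of $\cQ_i$
repeats a color, the probes add at most $dh$ to the load in mode $b_i$. The pools
add at most $h$ in any mode, and (a) follows.

For (b), suppose that a random placement $\phi$ has mean load at most $Kh$. A
uniformly random vertex of a pool then takes any given value with probability at
most $K/R$. We use the Schwartz--Zippel lemma in the following form: at
independent random variables whose atoms are at most $\varepsilon$, a nonzero
polynomial of degree $n$ vanishes with probability at most $n\varepsilon$.

Choose $\sigma$ uniformly. Then $\rho(\phi(\sigma))=0$ with probability at most
$0.1$. Let $(i,Q)$ be the first pair with $Q\in\cQ_i$ for which
$v\mapsto\phi(x_{\sigma v})$ is constant on $Q$, or a fixed pair if there is
none. Choose $\tau$ uniformly from the pools of $(\sigma,i,Q)$. The choice of
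$(\sigma,i,Q)$ is independent of the values on all pools of step (2), so
$\rho_{b_i}(\phi(\tau))=0$ with probability at most $0.1$.

By Lemma~\ref{lem:steady}, there is a steady outcome, with choices of $\sigma$
and $\tau$, for which neither polynomial vanishes. By \eqref{eq:rho}, the map
$v\mapsto\phi(x_{\sigma v})$ takes at most $m$ values, so it has a constant value
$x$ on $Q$. The $k$ probes $z_{\tau v}$ are then confined to the roots of
$p_A(x,\phi(\tau),\cdot)$, of which there are at most $d$ by (i). The mean load is
at least $kh/(2d)>Kh$, a contradiction.
\end{proof}

\subsection{Poles encode hitting sets}
The cone $xy+yz+zx=0$ is the closure of the set $1/x+1/y+1/z=0$. Nonzero values
of $x$ and $y$ allow at most one value of $z$, while $x=y=0$ allows all values.
A vertex placed at a pole can therefore switch a constraint off. This happens
whenever the closure adds a point.

\begin{prop}
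\label{prop:poles}
Suppose that $V$ is the closure of $V^\circ=V(\ch,f)$, as in
Theorem~\ref{thm:linear}, and that $V\neq V^\circ$. Let $d$ now bound the degrees
of the $f_a$, and fix an integer $K\geq1$. There are distinct modes $a,b$ and a
polynomial-time construction with the following properties. It takes a finite set
$W$, a nonempty family $\cQ$ of nonempty subsets of $W$, and an integer
$1\leq n\leq|W|$, and returns a network $H$ with $h$ light vertices.
\begin{enumerate}
\item[(a)] Every $Z\subseteq W$ yields a placement whose load is at most $2nh$ in
every mode, except possibly in mode $a$ when $|Z|>n$, and in mode $b$ when $Z$
misses a member of $\cQ$.
\item[(b)] If no set of at most $10dKn$ elements meets every member of $\cQ$,
then $H$ is $Knh$-crowded.
\end{enumerate}
\end{prop}

\begin{proof}
Let $L$ be the null space of $\ch$. A set of modes is independent exactly when
its coordinates $t_j$ are linearly independent on $L$. Every point of $V$ is a
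Euclidean limit of points of $V^\circ$, and a sequence in $L$ is bounded if its
coordinates on a basis are bounded. Hence:
\begin{enumerate}
\item[($*$)] A point of $V$ with no pole among its coordinates on some basis lies
in $V^\circ$.
\end{enumerate}

Take $\omega\in V\setminus V^\circ$ and a sequence in $V^\circ$ converging to
$\omega$. Its image under $f$ is unbounded. Normalizing and passing to a limit
gives a nonzero vector of $L$ supported on modes $j$ for which $\omega_j$ is a
pole of $f_j$. Among such vectors, let $\nu$ have minimal support $P$.

For $y\in V^\circ$, the line $f(y)+\theta\nu$ lies in $L$. As $\theta\to\infty$,
its points have preimages in $V^\circ$ that agree with $y$ outside $P$ and tend
to $\omega$ on $P$. Since $V$ is closed:
\begin{enumerate}
\item[($**$)] If $y\in V^\circ$, then replacing $y_j$ by $\omega_j$ for all
$j\in P$ gives a point of $V$.
\end{enumerate}

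Every mode lies in a circuit, so $|P|\geq2$. Choose distinct $a,a'\in P$ and a
maximal independent subset $I$ of $[\ell]\setminus P$. By minimality, the vectors
of $L$ that vanish on $I$ are the multiples of $\nu$. Thus $I\cup\{a\}$ is a
basis. Since $t_{a'}$ is not proportional to $t_a$, its expansion in this basis
involves some $t_b$ with $b\in I$. With $J=I\setminus\{b\}$, both
$J\cup\{a,b\}$ and $J\cup\{a,a'\}$ are bases.

We now build $H$. Put $R=10\ell dK$ and $k=2dK+1$.
\begin{enumerate}
\item For each $v\in W$, take a \emph{control} $x_v$ of weight $h$ in mode $a$.
\item Take $R$ \emph{anchors}, each consisting of one vertex of weight $nh$ in
every mode of $I$.
\item Given an anchor and $v\in W$, a \emph{switch} from a vertex $z$ to a new
vertex $z'$, both in mode $b$, is a pair of edges. Both edges contain $x_v$, the
vertices of the anchor in the modes of $J$, and a common new vertex in mode $a'$.
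The first contains $z$ and the second contains $z'$. Their remaining vertices
are new.
\item For each anchor and each $Q\in\cQ$, attach $k$ strings of switches. Each
string starts at the vertex of the anchor in mode $b$ and has one switch for each
$v\in Q$. Its last vertex is a probe of weight $nh$.
\end{enumerate}

For (a), put $\phi(x_v)=\omega_a$ for $v\in Z$, and give the other controls and
the anchors jointly generic values. Proceed along each string. If $v\notin Z$,
put $\phi(z')=\phi(z)$ and send both edges to the same point of $V$, using
Lemma~\ref{lem:extend}. If $v\in Z$, give $z'$ a value that is transcendental over
all earlier choices, and place the two edges using Lemma~\ref{lem:extend} and
($**$). Both edges then have the value $\omega_{a'}$ in mode $a'$, as required.
The controls add at most $h\max\{1,|Z|\}$ to the load in mode $a$. The anchor
values are distinct. If $Z$ meets every member of $\cQ$, the probe values are
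distinct from these and from each other. This proves (a).

For (b), suppose that a random placement has mean load at most $Knh$. Each $f_j$
has at most $d$ poles. So the expected number of controls at poles is at most
$dKn$, and the expected number of anchor vertices at poles is at most $\ell dK$.
By Markov's inequality and Lemma~\ref{lem:steady}, there is a steady outcome with
at most $10dKn$ controls at poles and with some anchor free of poles. By
hypothesis, some $Q\in\cQ$ has no control at a pole.

Consider any placement that agrees with this outcome off the probes, and follow a
string for this anchor and this $Q$. If $\phi(z)$ is not a pole, then the first
edge of the next switch lies in $V^\circ$, by ($*$) for the basis $J\cup\{a,b\}$.
So does the second edge, by ($*$) for the basis $J\cup\{a,a'\}$. Their images in
$L$ agree on a basis, whence $f_b(\phi(z'))=f_b(\phi(z))$. By induction, all $k$
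probes lie in the fiber of $f_b$ through the value of the anchor. This fiber has
at most $d$ points. The mean load is therefore at least $knh/(2d)>Knh$, a
contradiction.
\end{proof}

\section{Hardness \& non-uniqueness}
\label{sec:hardness}
We reduce from two gap problems that are known to be NP-hard.
\begin{enumerate}
\item[(C)] For each fixed $q\geq4$: distinguish $q$-colorable graphs from graphs
that cannot be colored with $\binom{q}{\lfloor q/2\rfloor}-1$ colors~\cite{KOWZ}.
\item[(H)] For each fixed $\gamma\geq1$: given a family of sets and an integer
$n$, distinguish the case in which some $n$ elements meet every set from the case
in which no $\gamma n$ elements do~\cite{DGKR,DS}.
\end{enumerate}
Our reductions always send the first case to a tensor of small grain. They send
the second case to a tensor of large grain with probability at least $3/4$.

\subsection{Shapes that are not chisel shapes}

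\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
A product of chisel shapes and copies of $\C$ is a chisel shape. So some
connected factor $V_0$ of $V$ is not a chisel shape. A network for $V_0$ becomes
a network for $V$ when we add one vertex of weight $1$ in each missing mode and
include it in every edge. Placements extend, with load $1$ in the new modes.
Random placements restrict, so crowdedness is preserved. We may therefore build
our networks for $V_0$ and then apply Theorem~\ref{thm:transfer}.

\smallskip
\emph{Case 1: $V_0$ is unbounded.} Let $d$ and $\beta$ be as in
Proposition~\ref{prop:color}. Choose integers $K\geq\alpha(d+2)$ and
$k=2^j>2dK$. We may take the degree $m$ of the gadget to be as large as we
please.

For (b), put $q=m-\beta$, with $m$ so large that $q^2\geq mk^2$. Let $W=[q]^2$,
and let $\cQ_i$ consist of the $k$-subsets of $W$ whose $i$-th coordinates are
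distinct. Coloring by the first coordinate gives a pattern $D'$ of grain at most
$(d+2)hN$ outside mode $b_2$. Coloring by the second gives a pattern $D''$ with
the same bound outside mode $b_1$. On the other hand, every coloring of $W$ with
$m$ colors has a class of at least $k^2$ points. That class meets at least $k$
rows or at least $k$ columns, so it contains a member of $\cQ_1$ or $\cQ_2$.
Hence the network is $Kh$-crowded, and some $\Gamma$ has
$\gr_V(\Gamma)>KhN\geq\alpha(d+2)hN$.

For (c), put $q=\lfloor(m-\beta)^{1/j}\rfloor$, with $m$ so large that $q\geq4$
and $\binom{q}{\lfloor q/2\rfloor}>m$. Let $G$ be an instance of (C), and let
$G^j$ be its $j$-th lexicographic power. The vertices of $G^j$ are the $j$-tuples
of vertices of $G$, and two tuples are adjacent if their first differing entries
are adjacent. If $G$ is $q$-colorable, then $G^j$ can be properly colored with
$q^j\leq m-\beta$ colors.

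If $G$ is not $m$-colorable, then every coloring of $G^j$ with $m$ colors has a
monochromatic clique of size $2^j$. Indeed, by induction, the tuples with a given
first entry contain a monochromatic clique of size $2^{j-1}$. Give that entry the
color of its clique. Two adjacent entries receive the same color, and the union
of their cliques is as required.

Now let $W$ be the vertex set of $G^j$, let $\cQ_1$ be its family of $k$-cliques,
and let $\cQ_2$ be empty. These have polynomial size, since $j$ and $k$ are fixed.
Proposition~\ref{prop:color} and Theorem~\ref{thm:transfer} complete the
reduction, with $g=(d+2)hN$.

\smallskip
\emph{Case 2: $V_0$ is bounded.} By Theorem~\ref{thm:linear},
Proposition~\ref{prop:poles} applies. Choose an integer $K\geq2\alpha$.

For (b), take $n=1$ and $|W|>10dK$, and let $\cQ$ consist of all singletons. The
choice $Z=\emptyset$ gives grain at most $2hN$ outside mode $b$. The choice $Z=W$
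gives the same bound outside mode $a$. The network is $Kh$-crowded, so some
$\Gamma$ has $\gr_V(\Gamma)>2\alpha hN$.

For (c), apply the proposition to an instance of (H) with $\gamma=10dK$, and put
$g=2nhN$.
\end{proof}

\subsection{Hypersurfaces}

\begin{proof}[Proof of Corollary~\ref{coro:hyper}]
No nonzero polynomial in two variables is divisible by $p$, so $V$ is a shape. We
must show that it is a chisel shape exactly when \eqref{eq:form} holds.

Suppose that \eqref{eq:form} holds. Since $p$ is irreducible and involves every
variable, $u$ and $v$ are coprime, and $u/v$ and the $g_a$ are nonconstant. Thus
$V=V(\ch_{\rm uni},f)$ for $f=(u/v,g_2,\ldots,g_\ell)$.

Conversely, let $V=V(\ch,f)$. By dimension, the null space of $\ch$ is a
hyperplane. Every mode is engaged, because $p$ involves every variable. After
rescaling the $f_a$, we may take $\ch=\ch_{\rm uni}$. If two functions $f_a$ and
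$f_b$ had poles in $\C$, we could let $f_a(x_a)$ and $f_b(x_b)$ tend to infinity
with constant sum, as in ($**$). This would give a point of $V$ outside
$V(\ch,f)$. So we may assume that $f_1=u/v$ in lowest terms and that the other
$f_a$ are polynomials $g_a$.

Now $V$ is the zero set of $u+v\sum_ag_a$, which is therefore a scalar multiple
of a power of $p$. Its derivative $v(x_1)g_2'(x_2)$ with respect to $x_2$ does not
vanish identically on $V$, so that power is the first.
\end{proof}

\section{Summary}
We considered irreducible varieties over $\Qb$ with pairwise independent
coordinates, and classified them as targets for decomposing complex tensors. For
a chisel shape, one derivation gives a pattern that is finest in every mode, and
it can be found in polynomial time. For every other shape, finest patterns can
fail to exist, and the grain is NP-hard to approximate within any constant factor
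under randomized reductions. The corresponding classifications for curves, and
for patterns with real eigenvalues, are left open.

\end{document}
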